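# Transfer of testing and estimation rates for high-dimensional precision matrices under Gaussian measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shi, Ghosal and Martin showed that, for suitable priors, Gaussian measurement error leaves the Frobenius-norm posterior contraction rate of a precision matrix unchanged. We prove that this reflects a general principle, valid even when the dimension greatly exceeds the sample size. Suppose that the noise-to-signal ratio is bounded, that the dimension grows at most polynomially, and that the corrupted data give some polynomial rate in the spectral norm, however slow. Then every test and every estimator based on $n$ exact observations has a counterpart based on $Cn$ corrupted ones. At every parameter value, error probabilities increase by $o(1)$ and error radii by a factor of at most three. The functional and the metric are essentially arbitrary, and with two replicates the error covariance may be unknown. The principle cannot be obtained by simulating exact data: in high dimensions this is impossible even for graphs with one edge. Instead we show that, for every prior on a small spectral-norm ball, the joint law of several posterior draws depends on the noise levels of the observations almost entirely through a few power sums.

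**Keywords and phrases:** comparison of experiments, Gaussian graphical model, high-dimensional inference, measurement error, minimax rate, posterior contraction.

## 1. Introduction

The dependence structure of a Gaussian vector is encoded in its precision matrix. Given independent $X_1,\dots,X_n$ from $\mathsf N_p(0,\Sigma)$, a large theory describes what can be learned about a structured $\Omega=\Sigma^{-1}$ when $p$ is large. Cai, Liu and Luo [9] and Cai, Liu and Zhou [10] obtained rates in several matrix norms. Ren et al. [17] treated individual entries, and Neykov, Lu and Liu [16] tested properties of the graph. Banerjee and Ghosal [1] derived posterior contraction rates. Each of these problems required its own analysis.

Often the $X_i$ are not observed, and one records instead

$$Y_{ij}=X_i+Z_{ij},\qquad Z_{ij}\overset{\rm iid}{\sim}\mathsf N_p(0,D),\qquad i\le N,\ j\le m,\tag{1.1}$$

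with the errors independent of the $X_i$. The theory has been extended to such data one problem at a time. Loh and Wainwright [15] studied regression and spectral-norm estimation of a sparse $\Omega$. Belloni, Rosenbaum and Tsybakov [3] obtained minimax rates for regression coefficients, and Byrd, Nghiem and McGee [7] proposed a consistent imputation method. With neither replicates nor knowledge of $D$, even a tree need not be identifiable [13].

Shi, Ghosal and Martin [18] asked more generally whether rates established for exact data carry over to (1.1). For $D=\nu I_p$ they gave conditions on the prior under which a posterior contraction rate does so, even when $\nu$ is not small. Their argument is tied to the Frobenius norm, which is comparable with information distances in both models. For graphical models it requires $p=o(n)$.

Our goal is to answer their question for all tests and estimators at once, with $p$ allowed to be any power of $n$. We need only a preliminary estimator with spectral-norm error $N^{-b}$ for some $b>0$. Under this condition, measurement error costs a constant factor in sample size, and the constant is the same for every hypothesis, functional and metric. We match the risk function point by point, so adaptation to unknown sparsity is inherited as well.

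The usual route to a statement of this generality is Le Cam's [14]: transform one data set into the other. Results of that type for Gaussian covariances include the normal approximation of a Wishart matrix when $n\gg p^3$ [5], the reductions of Bresler and Harbuzova [4] for sparse spikes when $n\gg p$, and the equivalence theory of Butucea, Meister and Rohde [6] for covariances near a linear space of moderate dimension. We show that this route is closed for (1.1) when $p\gg n$.

We therefore compare posterior distributions rather than data. Each observation is given its own noise level, and the levels are moved along a path that keeps their first few power sums fixed. The path starts from a sample containing $n$ exact observations. It ends at one that can be generated from (1.1). The joint law of posterior draws hardly changes on the way.

Adding noise at several levels and extrapolating is the idea of the SIMEX method of Cook and Stefanski [11]. Differentiating along an interpolation, using posterior replicas and Gaussian integration by parts, is a technique from spin glass theory [12, 2]. The invariance under matching of power sums and its use for comparing experiments are, to our knowledge, new.

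Section 2 gives two negative results that delimit the problem. Section 3 contains the transfer theorem and the invariance principle behind it. Section 4 treats sparse, banded and factor structures, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Obstacles to a general theory

Write $\theta=(\Omega,D)$. Let $\mathsf P_\theta^n$ be the law of $n$ exact observations and $\mathsf Q_\theta^N$ the law of the data in (1.1). We use $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\preceq$ for the positive semidefinite order. Procedures may be randomized. In this section $m=1$ and $D=\nu I_p$ is known.

One might hope to convert $N=O(n)$ corrupted observations into $n$ exact ones and then apply any method. This fails for the sparsest nontrivial graphs.

**Theorem 2.1.** *Fix $\nu>0$, and let $\Sigma$ range over the matrices $I_p+\omega(e_ae_b^{\rm T}+e_be_a^{\rm T})$ with $a\ne b$ and $|\omega|\le1/2$. If $n\to\infty$, $N=O(n)$ and $p/n\to\infty$, then*

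$$\liminf\ \inf_{\mathcal K}\ \sup_\theta\ \mathrm{TV}(\mathcal K\mathsf Q_\theta^N,\mathsf P_\theta^n)>0,$$

*where the infimum is over all Markov kernels.*

Nor can the cost of measurement error be a constant factor without some restriction. The following example is a sparse variance mixture of the kind studied by Cai, Jeng and Jin [8].

**Theorem 2.2.** *Let $\nu=5$. Consider testing $\Sigma=I_p$ against the alternative that $\Sigma$ is diagonal, with $\lceil p^{0.3}\rceil$ entries equal to $4$ and the rest equal to $1$. As $p\to\infty$, one exact observation permits a consistent test. With $N\le2\log p$ corrupted observations, the two worst-case error probabilities of any test sum to at least $1-o(1)$.*

## 3. Transferring guarantees across measurement error

### 3.1. Parameter set and preliminary estimator

Let $\mathcal F$ be any set of pairs $\theta=(\Omega,D)$ of positive definite matrices.**Conditions on the model.**

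(a) Either $D$ is the same for all $\theta\in\mathcal F$, or $m\ge2$.

(b) For some $\rho>0$, we have $D/m\preceq\rho\,\Sigma$ throughout $\mathcal F$. Put $r=1+\rho$.

(c) There is a pilot estimator $(\Sigma_0^{-1},D_0)$, based on the first $N_0$ units and taking values in a countable subset of $\mathcal F$, with the following property. For every $\theta\in\mathcal F$, with probability at least $1-\delta$, the matrices

$$U=(m\rho)^{-1}\Sigma_0^{-1/2}(D-D_0)\Sigma_0^{-1/2},\qquad V=\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}\tag{3.1}$$

both have spectral norm at most $t$.

For $D=\nu I_p$, Condition (b) says that $\nu\|\Omega\|_2\le m\rho$, and $\rho$ need not be small. The pilot need not be optimal, and its Frobenius error may diverge. Section 4 constructs one by an elementary argument.

### 3.2. The transfer theorem

**Theorem 3.1.** *Assume Conditions (a)–(c). Let $J,k\ge1$ be integers, suppose that $N\ge N_0+(32r)^Jn$, and set*

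$$\xi=\delta+np\,\{800\,r\,(2k+J+1)\,t\}^{J+1}+2k^{-1/4}.\tag{3.2}$$

*(i) Tests and other finite decisions. Consider a decision problem on $\mathcal F$ with at most $e^{\sqrt k}$ actions and a loss in $[0,1]$. For every rule based on $n$ exact observations, with risk $R(\theta)$, there is a rule based on (1.1) with risk at most $R(\theta)+\xi$ at every $\theta\in\mathcal F$.*

*(ii) Estimators. Let $\psi$ map $\mathcal F$ to a totally bounded subset of a separable metric space with metric $d$. Let $\epsilon:\mathcal F\to(0,\infty)$ have positive infimum. For every estimator $\hat\psi$ based on $n$ exact observations, there is an estimator $\tilde\psi$ based on (1.1) such that, for every $\theta\in\mathcal F$,*

$$\mathsf Q_\theta^N\{d(\tilde\psi,\psi(\theta))>3\epsilon(\theta)\}\le\mathsf P_\theta^n\{d(\hat\psi,\psi(\theta))>\epsilon(\theta)\}+\xi.$$

*(iii) Posterior contraction. Let $\Pi$ be any prior on $\mathcal F$, let $\psi$ be a measurable map into a separable metric space, and let $\epsilon>0$. Then*

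$$\begin{aligned}&\int\mathsf E_{\theta^\star}\Pi\{d(\psi(\theta),\psi(\theta^\star))>4\epsilon\mid Y\}\,\Pi(d\theta^\star)\\&\qquad\le2\int\mathsf E_{\theta^\star}\Pi\{d(\psi(\theta),\psi(\theta^\star))>\epsilon\mid X_1,\dots,X_n\}\,\Pi(d\theta^\star)+2\xi,\end{aligned}$$

*where $Y$ denotes all the data in (1.1).*

Total boundedness in (ii) is only a regularity condition, since no covering number enters (3.2). Thus $\psi(\theta)$ can be $\Omega$ under any norm, the graph under Hamming distance, an eigenspace, or a scalar. The radius $\epsilon(\theta)$ may depend on the unknown sparsity.

Our main conclusion is the following asymptotic form, in which $\mathcal F$ may vary with $N$.

**Corollary 3.2.** *Fix $\rho$ and $a>0$. Suppose that $p\le N^a$ and that Conditions (a)–(c) hold with $N_0=\lfloor N/2\rfloor$ and $\delta\to0$.*

*(i) If $t\le N^{-b}$ for a fixed $b>0$, there is a constant $C=C(a,b,\rho)$ such that Theorem 3.1 holds for all $n\le N/C$, with $k=\lceil N^{b/2}\rceil$ and $\xi\to0$.*

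*(ii) If only $t=o(1/\log N)$, it holds with $k\to\infty$ and $\xi\to0$ for some $n=N^{1-o(1)}$.*

Conversely, the holder of exact data can always add simulated error. Suppose that $\Omega$ and $D$ range independently and that the target depends only on $\Omega$. Under (i), the two models then have the same minimax rate, provided that the exact-data rate keeps its order when the sample size is divided by a constant. This conclusion does not require knowing what the rate is.

In the language of Torgersen [19], Theorem 3.1(i) makes the deficiency for $K$-decision problems vanish, even for rapidly growing $K$. By Theorem 2.1, the full deficiency need not vanish.

### 3.3. Posterior draws under unequal noise levels

Let $(\Theta,\Pi)$ be any probability space. Let $U(\theta)$ and $V(\theta)$ be measurable symmetric $p\times p$ matrices of spectral norm at most $t<1$, and put

$$C_\tau(\theta)=I_p+(1-\tau)U(\theta)+\tau V(\theta).\tag{3.3}$$

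A *design* is a vector $\boldsymbol\tau\in[0,1]^M$. Draw $\theta_1\sim\Pi$ and then independent observations $y_i\sim\mathsf N_p(0,C_{\tau_i}(\theta_1))$, $i\le M$. Finally, draw $\theta_2,\theta_3,\dots$ independently from the posterior given $y=(y_1,\dots,y_M)$. Given $y$, all of $\theta_1,\theta_2,\dots$ are i.i.d. Let $\mathcal R_k(\boldsymbol\tau)$ be the unconditional law of $(\theta_1,\dots,\theta_k)$.

**Theorem 3.3.** *Let $k,J\ge1$ satisfy $48(k+J)t\le1$. Let $u\mapsto\boldsymbol\tau(u)$, $0\le u\le1$, be a continuously differentiable path of designs along which $\sum_i\tau_i^j$ is constant for each $j=1,\dots,J$. Then*

$$\mathrm{TV}\{\mathcal R_k(\boldsymbol\tau(0)),\mathcal R_k(\boldsymbol\tau(1))\}\le3p\,\{24(k+J)t\}^{J+1}\int_0^1\sum_i|\tau_i'(u)|\,du.$$

The dimension enters only through a single factor $p$, whatever the value of $J$. Hence a bounded number of power sums suffices when $p$ and $1/t$ are both powers of the sample size.

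With $U$ and $V$ as in (3.1), an observation at $\tau=1$ is a rescaled exact observation. An observation at any $\tau\le1/r$ can be generated from one unit of corrupted data. Lemma B.1 supplies a path joining these two situations.

## 4. Examples

Here $c_0\ge1$ is fixed, $c_0^{-1}I_p\preceq\Omega\preceq c_0I_p$ and $D\preceq c_0I_p$. The error covariance is either known, or is an unknown diagonal matrix with $m\ge2$. Conditions (a) and (b) then hold with $\rho=c_0^2$, so only (c) needs checking.

### 4.1. General sparsity

For fixed $0\le\alpha<1$ and for $s,H\ge1$, consider the constraints

$$\max_i\sum_j|\Omega_{ij}|^\alpha\le s,\qquad\max_i\sum_j|\Omega_{ij}|\le H,\tag{4.1}$$

with $0^0=0$. These are the weak sparsity classes of [9]. No lower bound is placed on the nonzero entries.

**Theorem 4.1.** *Suppose that (4.1) holds throughout $\mathcal F$, that $p\le N^a$, and that $s(H^2N^{-1/2})^{1-\alpha}\le N^{-b}$, where $a,b>0$ are fixed. Then, for large $N$, Corollary 3.2(i) applies with $b/2$ in place of $b$.*

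For exact sparsity and bounded $H$, this allows $s\le N^{1/2-b}$. That is nearly the whole range in which exact data permit spectral-norm consistency [10].

In this range, the rate $N^{-1/2}$ for an individual entry, established for exact data in [17], is therefore attainable under unknown heteroscedastic errors. Likewise, any guarantee for testing connectivity or the presence of cycles, such as those of [16], transfers to the corrupted model on these classes.

### 4.2. Banded, Cholesky and factor structures

The other structures considered in [18] also give sparse rows:

- bandwidth $w$ gives $s\le2w+1$;
- a Cholesky factor with at most $w$ nonzero entries in each row and column gives $s\le w^2$;
- the form $\Omega=\kappa I_p+\Lambda\Lambda^{\rm T}$, with $w$ nonzero loadings in total, gives $s\le w+1$.

We may always take $H=c_0\sqrt s$. Hence Theorem 4.1 covers each case when $s\le N^{1/4-b}$.

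### 4.3. Bounded degree in arbitrary dimension

Since Theorem 3.1 is nonasymptotic, it also applies beyond polynomial dimension.

**Theorem 4.2.** *Suppose that every row of $\Omega$ has at most $s$ nonzero entries throughout $\mathcal F$, with $s$ fixed. There is a constant $C=C(c_0)$ such that, whenever $N\ge n\exp(C\sqrt{\log p})$, the conclusions of Theorem 3.1 hold with $k=\lceil\log p\rceil$ and with $\xi\to0$ as $p\to\infty$, uniformly in $n$.*

Thus, with no relation at all between $n$ and $p$, measurement error inflates the sample size by at most $p^{o(1)}$. Theorem 2.2 shows that a factor of order $\log p$ can be necessary.

## 5. Limitations

These results concern what is statistically possible. For a given prior, the procedure in the proof is explicit: add noise at prescribed levels, sample from the resulting posterior, and minimize the average loss over the draws. The guarantees at every $\theta$ use a minimax argument, and we make no claim of computational efficiency. The statement about the ordinary posterior, Theorem 3.1(iii), is an average over the prior.

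Our constant is large, and grows exponentially in $(a+1)/b$. Fisher information for a single variance suggests a factor of order $r^2$. We do not know whether that order suffices for all problems, or whether $\exp(C\sqrt{\log p})$ can be replaced by a power of $\log p$.

## Appendix A: Proofs of the theorems

### A.1. Proof of Theorem 2.1

Suppose that the error tends to zero along a subsequence. A kernel may ignore observations, so we can assume $N=\lambda n$ for a fixed integer $\lambda$. Divide the corrupted observations $Y_i$ by $\sqrt{1+\nu}$.

Under $\Sigma=I_p$, couple the output of the kernel with exactly standard normal vectors $X_1,\dots,X_n$, so that the two agree with probability tending to one. Choose a pair $a\ne b$ uniformly and independently, and set

$$\chi_n=n^{-1/2}\sum_{i\le n}X_{ia}X_{ib},\qquad\zeta_n=N^{-1/2}\sum_{i\le N}Y_{ia}Y_{ib}.$$

Both have bounded fourth moments. Along a further subsequence they converge jointly in law to a pair $(\chi,\zeta)$ with standard normal marginals, and $\mathsf E\chi_n\zeta_n\to\mathsf E\chi\zeta$.

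Consider the alternative $\omega=h/\sqrt n$ at the pair $(a,b)$. Its likelihood ratio is $\exp\{\mu h\zeta_n-\mu^2h^2/2+o_P(1)\}$, where $\mu=\sqrt\lambda/(1+\nu)$. These ratios are uniformly integrable, because they and their limit have mean one. Under this alternative, the accuracy of the kernel implies that the statistic $\chi_n$ computed from its output converges to $\mathsf N(h,1)$. So $\chi$ has law $\mathsf N(h,1)$ under the tilted limit, and

$$\mathsf E\,\chi\,e^{\mu h\zeta-\mu^2h^2/2}=h\quad\text{for all }h.$$

Differentiating at $h=0$ gives $\mathsf E\chi\zeta=(1+\nu)/\sqrt\lambda$.

Now put $S_X=\sum_iX_iX_i^{\rm T}$ and $S_Y=\sum_iY_iY_i^{\rm T}$. Their diagonal entries are nonnegative, so

$$\mathsf E\chi_n\zeta_n\le\frac{\mathsf E\operatorname{tr}(S_XS_Y)}{p(p-1)\sqrt{nN}}\le\frac{\{\mathsf E(\operatorname{tr}S_X)^2\}^{1/2}\{\mathsf E\|S_Y\|_2^2\}^{1/2}}{p(p-1)\sqrt{nN}}.$$

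The first factor in the numerator is $(1+o(1))np$. The second is at most $(1+o(1))p$, since $N=o(p)$ and $\mathsf P(\|S_Y\|_2^{1/2}>\sqrt p+\sqrt N+x)\le2e^{-cx^2}$ for an absolute $c>0$ [20, Section 7.3]. Hence $\mathsf E\chi\zeta\le1/\sqrt\lambda$, a contradiction. ∎

### A.2. Proof of Theorem 2.2

Let $s=\lceil p^{0.3}\rceil$. Given one exact observation, reject when its largest squared coordinate exceeds $2.2\log p$. The Type I error is at most $2p^{-0.1}$. Under the alternative, each of $s$ independent coordinates exceeds the threshold with probability $p^{-0.275+o(1)}$, so the power tends to one.

With corrupted data, the ratio of the two variances is $9/6$. The likelihood ratio for one coordinate therefore has second moment $w=(4/3)^{N/2}\le p^{0.29}$ under the null. Mix uniformly over the sets of $s$ coordinates. For two independent such sets $S,S'$, the second moment of the mixture likelihood ratio is

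$$\mathsf Ew^{|S\cap S'|}=\sum_j(w-1)^j\,\mathsf E\binom{|S\cap S'|}{j}\le\sum_j\binom sj(ws/p)^j\le e^{ws^2/p}\to1.$$

Thus the total variation distance between the mixture and the null tends to zero. ∎

### A.3. Proof of Theorem 3.1

We use Theorem 3.3, which is proved independently in Section A.5. We may assume $\xi<1$, which implies $48(2k+1+J)t\le1$. Denote the middle term of (3.2) by $\xi_0$.

**Step 1: Generating observations at levels $\tau\le1/r$.** Write $B=D/m$. The mean $\bar Y$ of the replicates of one unit is $\mathsf N_p(0,\Sigma+B)$. We also have a vector $W\sim\mathsf N_p(0,B)$ independent of $\bar Y$. If $m\ge2$, take the difference of two replicates divided by $\sqrt{2m}$. Otherwise $D$ is known and $W$ can be simulated.

Fix a value $(\Sigma_0^{-1},D_0)$ of the pilot and put $B_0=D_0/m$. By (b), we can draw an independent $G\sim\mathsf N_p(0,\Sigma_0-B_0/\rho)$. For $0\le\tau\le1/r$, the vector

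$$\sqrt\tau\,\bar Y+\sqrt{(1-r\tau)/\rho}\;W+\sqrt{1-\tau}\;G$$

is centered Gaussian with covariance $\tau\Sigma+(1-\tau)\{\Sigma_0+(B-B_0)/\rho\}$. Multiplying it by $\Sigma_0^{-1/2}$ gives covariance $C_\tau(\theta)$, as defined by (3.1) and (3.3). On the other hand, $C_1(\theta)$ is the covariance of $\Sigma_0^{-1/2}X_1$.

**Step 2: Two designs with nearly the same posterior draws.** Take $n$ copies of the path in Lemma B.1. This gives a path of designs with at most $(32r)^Jn$ observations and total length at most $(32r)^Jn$. The design $\boldsymbol\tau(1)$ has $n$ levels equal to one. All levels of $\boldsymbol\tau(0)$ are at most $1/r$, so data from this design can be generated from the units not used by the pilot.

Let $\mathcal G\subset\mathcal F$ be the set on which $\|U\|_2,\|V\|_2\le t$. For any prior on $\mathcal G$, Theorem 3.3 gives

$$\mathrm{TV}\{\mathcal R_{2k+1}(\boldsymbol\tau(0)),\mathcal R_{2k+1}(\boldsymbol\tau(1))\}\le3np(32r)^J\{24(2k+1+J)t\}^{J+1}\le\xi_0.\tag{A.1}$$

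Suppose that a rule uses the data only through the draws $\theta_2,\dots,\theta_{2k+1}$. Its loss is then a function of $(\theta_1,\dots,\theta_{2k+1})$. For losses in $[0,1]$, its Bayes risks under the two designs differ by at most $\xi_0$.

**Step 3: Finite decisions from posterior draws.** Fix a prior on $\mathcal G$ and work under $\boldsymbol\tau(1)$. Given a list of $K$ actions, choose one with the smallest average loss at $\theta_2,\dots,\theta_{k+1}$.

Given $y$, each average has mean equal to the posterior risk of that action. By Hoeffding's lemma it is sub-Gaussian with variance proxy $1/(4k)$. The maximal inequality for sub-Gaussian variables then shows that the expected posterior risk of the chosen action exceeds the smallest one in the list by at most

$$\sqrt{(\log K)/(2k)}\le k^{-1/4}\qquad\text{if }K\le e^{\sqrt k}.\tag{A.2}$$

The data $y$ contain $n$ exact observations, so the given rule in (i) can be computed from $y$. Taking the list to be all actions, our rule therefore has Bayes risk at most that of the given rule plus $k^{-1/4}$.

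**Step 4: Estimation from posterior draws.** Continue under $\boldsymbol\tau(1)$, with the loss $\mathbb 1\{d(z,\psi(\theta))>2\epsilon(\theta)\}$ for action $z$. Apply the selection in Step 3 to the list $\psi(\theta_{k+2}),\dots,\psi(\theta_{2k+1})$. Given $y$, this list is independent of $\theta_1,\dots,\theta_{k+1}$. Also $k\le e^{\sqrt k}$, so (A.2) applies conditionally on the list.

It remains to find a good action in the list. Compute $\hat\psi$ from the exact observations in $y$, and call $\theta$ *covered* if $d(\hat\psi,\psi(\theta))\le\epsilon(\theta)$. Among the covered members of $\theta_{k+2},\dots,\theta_{2k+1}$, take one, $\theta_*$, with the smallest $\epsilon$. If none is covered, take $\theta_*=\theta_{k+2}$.

If $\theta_1$ and $\theta_*$ are both covered and $\epsilon(\theta_*)\le\epsilon(\theta_1)$, the action $\psi(\theta_*)$ has zero loss at $\theta_1$. So a loss can occur only in two cases:

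- $\theta_1$ is not covered;
- $\theta_1$ is the unique minimizer of $\epsilon$ among the covered members of $\theta_1,\theta_{k+2},\dots,\theta_{2k+1}$.

These $k+1$ variables are i.i.d. given $(y,\hat\psi)$, so the second case has probability at most $1/(k+1)$. The Bayes risk of our rule is therefore at most

$$\mathsf P\{d(\hat\psi,\psi(\theta_1))>\epsilon(\theta_1)\}+2k^{-1/4}.$$

The rules in Steps 3 and 4 use only $\theta_2,\dots,\theta_{2k+1}$. By (A.1), their bounds hold under $\boldsymbol\tau(0)$ with $\xi_0$ added.

**Step 5: Averaging over the pilot.** Let $R(\theta)$ be the risk of the given rule in (i), or $\mathsf P_\theta^n\{d(\hat\psi,\psi(\theta))>\epsilon(\theta)\}$ in the estimation problem. Let $\Pi$ be a prior on $\mathcal F$. For (i) and (ii) we take $\Pi$ finitely supported, so no measurability in $\theta$ is needed. For each value $v$ of the pilot, let $\mathcal G_v$ be the set from Step 2, and define

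$$\Pi_v(d\theta)=\mathbb 1\{\theta\in\mathcal G_v\}\,\mathsf Q_\theta^{N_0}(\text{pilot}=v)\,\Pi(d\theta).$$

Then $\sum_v\Pi_v\le\Pi$, and by (c) the sum has mass at least $1-\delta$.

When the pilot equals $v$, generate data from $\boldsymbol\tau(0)$ and use the rule above, with the normalized $\Pi_v$ as prior. If $\Pi_v=0$, act arbitrarily. The remaining units are independent of the pilot given $\theta$, so the Bayes risk under $\Pi$ is at most

$$\delta+\sum_v\int(R+\xi_0+2k^{-1/4})\,d\Pi_v\le\int R\,d\Pi+\xi.\tag{A.3}$$

**Step 6: From Bayes risk to risk at every point.** In (ii), round the estimate to a fixed finite $(\inf\epsilon)$-net of $\psi(\mathcal F)$. Then (A.3) holds for the loss with radius $3\epsilon(\theta)$. In both (i) and (ii), the action set is now finite.

The laws $\mathsf Q_\theta^N$ have Lebesgue densities. Randomized rules thus form a convex, weak-$*$ compact subset of a finite product of $L^\infty$ spaces, on which the risk at each $\theta$ is affine and continuous.

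Let $\mathcal F'\subset\mathcal F$ be finite. Suppose no rule had risk at most $R+\xi$ throughout $\mathcal F'$. Strict separation of the compact convex set of risk vectors from the orthant $\{x:x\le R+\xi\}$ would give a prior on $\mathcal F'$ contradicting (A.3). So such a rule exists for every finite $\mathcal F'$. By compactness, one rule works for all of $\mathcal F$. This proves (i) and (ii).

For (iii), let $\hat\psi$ be $\psi$ evaluated at a draw from the exact-data posterior, and take $\epsilon$ constant. Then $\int R\,d\Pi$ is the integral on the right side of (iii). By (A.3), some estimator $\tilde\psi$ based on $Y$ is farther than $2\epsilon$ from $\psi(\theta^\star)$ with prior-averaged probability at most $\int R\,d\Pi+\xi$. If $\theta$ is an independent draw from the posterior given $Y$, then $(\tilde\psi,\theta)$ and $(\tilde\psi,\theta^\star)$ have the same law. The triangle inequality and a union bound give (iii). ∎

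### A.4. Proof of Corollary 3.2

For (i), take $J=\lceil2(a+1)/b\rceil$ and $C=2(32r)^J$. The middle term of (3.2) is $O(N^{1+a-b(J+1)/2})=O(N^{-b/2})$.

For (ii), put $\beta=3200\,r\,t\log N$, which tends to zero. Take $k=\lfloor\log N\rfloor$ and

$$J=\lceil(a+2)\log N/\log(1/\beta)\rceil=o(\log N).$$

For large $N$, the middle term of (3.2) is at most $N^{1+a}\beta^J\le1/N$, while $(32r)^J=N^{o(1)}$. ∎

### A.5. Proof of Theorem 3.3

Fix a measurable $g:\Theta^k\to[0,1]$. Put $\Gamma(\boldsymbol\tau)=\mathsf E\,g(\theta_1,\dots,\theta_k)$ and $L=k+J$. Let $f_\theta(y)$ be the density of the data and $f=\int f_\theta\,\Pi(d\theta)$. The density of $(\theta_1,\dots,\theta_l,y)$ with respect to $\Pi^{\otimes l}\otimes dy$ is

$$w_l=f(y)^{1-l}\prod_{a\le l}f_{\theta_a}(y).$$

For a scalar or matrix function $h$ on $\Theta$, define

$$\mathcal S_lh=\sum_{a\le l}h(\theta_a)-(l-1)h(\theta_{l+1}).$$

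This operation leaves constants unchanged, and $\|\mathcal S_lh\|_2\le2L\sup\|h\|_2$ for $l\le L$. Write $K_\tau=C_\tau^{-1}$ and $F=V-U$.

**Step 1: Differentiating in one level.** The score for $\tau_i$ is

$$\partial_{\tau_i}\log f_\theta=\tfrac12\{y_i^{\rm T}K_{\tau_i}FK_{\tau_i}y_i-\operatorname{tr}(K_{\tau_i}F)\}.$$

The derivative of $\log f$ is the posterior mean of this score. Inside an expectation, that mean can be replaced by the score at the extra draw $\theta_{k+1}$. Put $A_0(\tau)=g\,\mathcal S_k(K_\tau FK_\tau)$. Differentiating $w_k$ along the path gives

$$\Gamma(\boldsymbol\tau(1))-\Gamma(\boldsymbol\tau(0))=\int_0^1\sum_i\Gamma_i\,\tau_i'(u)\,du,\tag{A.4}$$

where, with expectations under $\boldsymbol\tau(u)$,

$$2\Gamma_i=\mathsf E\,y_i^{\rm T}A_0(\tau_i)y_i-\mathsf E\,g\operatorname{tr}\mathcal S_k(K_{\tau_i}F).$$

Fubini's theorem justifies (A.4), because $|\partial_{\tau_i}w_k|$ is at most a constant times $(1+|y|^2)w_k$, whose integral is bounded uniformly over designs.

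**Step 2: Integrating by parts.** Fix a design. Let $A$ be a bounded matrix function of $\theta_1,\dots,\theta_l$. We have

$$\nabla_{y_i}\log w_l=-\Big\{\sum_{a\le l}K_{\tau_i}(\theta_a)-(l-1)\,\mathsf E(K_{\tau_i}(\theta_{l+1})\mid y)\Big\}y_i.$$

The vector field $w_lAy_i$ and its divergence in $y_i$ are bounded by a constant times $(1+|y|^2)w_l$. Both are therefore integrable, and the divergence integrates to zero. This gives

$$\mathsf E\operatorname{tr}A=\mathsf E\,y_i^{\rm T}(\mathcal S_lK_{\tau_i})Ay_i.$$

Since $\mathcal S_lK_\tau=I_p-\mathcal S_l(I_p-K_\tau)$, we obtain

$$\mathsf E\,y_i^{\rm T}Ay_i=\mathsf E\operatorname{tr}A+\mathsf E\,y_i^{\rm T}\{\mathcal S_l(I_p-K_{\tau_i})\}Ay_i.\tag{A.5}$$

Define $A_{j+1}(\tau)=\{\mathcal S_{k+1+j}(I_p-K_\tau)\}A_j(\tau)$. Then $A_j$ depends only on $\theta_1,\dots,\theta_{k+1+j}$. Applying (A.5) $J$ times yields

$$2\Gamma_i=\phi(\tau_i)+\mathsf E\,y_i^{\rm T}A_J(\tau_i)y_i,\tag{A.6}$$

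where

$$\phi(z)=\sum_{j<J}\mathsf E\operatorname{tr}A_j(z)-\mathsf E\,g\operatorname{tr}\mathcal S_k(K_zF).$$

In this definition the law of the draws is that of the fixed design, and $z$ enters only through the matrices $K_z$. Consequently, *the function $\phi$ is the same for every $i$*.

**Step 3: Approximating $\phi$ by a polynomial.** Put $R=1/(24Lt)$, so that $R\ge2$. For complex $z$ with $|z|\le R'$, where $1\le R'\le R$, we have $\|C_z-I_p\|_2\le3R't\le1/2$. Hence $K_z$ is holomorphic there, with $\|K_z\|_2\le2$ and $\|I_p-K_z\|_2\le6R't$. Since $\|F\|_2\le2t$,

$$\|\mathcal S_k(K_zF)\|_2\le8Lt,\qquad\|A_j(z)\|_2\le16Lt\,(12LR't)^j\quad(0\le j\le J).$$

Taking $R'=R$ gives $|\phi(z)|\le40Ltp$ for $|z|\le R$. Let $P$ be the Taylor polynomial of $\phi$ at zero of degree $J-1$. By Cauchy's estimates,

$$\sup_{0\le z\le1}|\phi(z)-P(z)|\le40Ltp\sum_{j\ge J}R^{-j}\le80Ltp\,(24Lt)^J.$$

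Taking $R'=1$ and using $\mathsf E|y_i|^2\le2p$ bounds the last term of (A.6) in absolute value by $32Ltp\,(12Lt)^J$. Therefore

$$|\Gamma_i-\tfrac12P(\tau_i)|\le3p\,(24Lt)^{J+1}\quad\text{for all }i.\tag{A.7}$$

**Step 4: Cancellation along the path.** The polynomial $P$ depends on $u$ but not on $i$. Constancy of the power sums gives $\sum_i\tau_i^j\tau_i'=0$ for $0\le j\le J-1$. Hence $\sum_iP(\tau_i)\tau_i'=0$ at every $u$. Substituting (A.7) into (A.4) and taking the supremum over $g$ proves the theorem. ∎

### A.6. Proof of Theorem 4.1

Let $\bar Y_i$ and $W_i$ be as in Step 1 of Section A.3. From the first $N_0$ units, form

$$\hat B=N_0^{-1}\sum_iW_iW_i^{\rm T},\qquad\hat\Sigma=N_0^{-1}\sum_i\bar Y_i\bar Y_i^{\rm T}-\hat B.$$

Put $\eta=C_1\{\log(pN_0)/N_0\}^{1/2}$, and suppose that $\log(pN_0)\le N_0$. For a suitable $C_1=C_1(c_0)$, Bernstein's inequality and a union bound give

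$$\|\hat\Sigma-\Sigma\|_\infty\le\eta,\qquad\|\hat B-B\|_\infty\le\eta$$

with probability at least $1-1/N_0$.

Enumerate a countable dense subset of $\mathcal F$. Let the pilot be its first element for which $\Sigma_0$ and $B_0$ are within $2\eta$ of $\hat\Sigma$ and $\hat B$ in $\|\cdot\|_\infty$, or a fixed element if there is none. On the event above such an element exists, and both of its errors are at most $3\eta$.

With $\Omega_0=\Sigma_0^{-1}$, the identity $\Omega-\Omega_0=\Omega(\Sigma_0-\Sigma)\Omega_0$ gives $\|\Omega-\Omega_0\|_\infty\le3H^2\eta$. Both matrices satisfy (4.1), so

$$\|\Omega-\Omega_0\|_2\le\max_i\sum_j|(\Omega-\Omega_0)_{ij}|\le2s(3H^2\eta)^{1-\alpha}.$$

Moreover $\|V\|_2\le c_0^3\|\Omega-\Omega_0\|_2$. Since $B-B_0$ is diagonal or zero, $\|U\|_2\le3\eta$. Condition (c) thus holds with

$$\delta=1/N_0,\qquad t=C_2\,s\,(H^2\eta)^{1-\alpha},\tag{A.8}$$

where $C_2$ depends only on $c_0$. Under the assumptions of the theorem and with $N_0=\lfloor N/2\rfloor$, we have $t\le N^{-b/2}$ for large $N$. ∎

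### A.7. Proof of Theorem 4.2

Take $N_0=\lfloor N/2\rfloor$ and $J=\lceil\sqrt{\log p}\rceil$. Choose $C\ge12$ so that $2(32r)^J\le\exp(C\sqrt{\log p})$ for large $p$.

Apply (A.8) with $\alpha=0$ and $H=c_0\sqrt s$. Because $\log p\le(\log N)^2$, we have $800r(2k+J+1)t\le N^{-1/3}$ for large $p$. Once $J\ge4$, the middle term of (3.2) is therefore at most

$$Np\,N^{-(J+1)/3}\le pN^{-J/6}\le p^{1-C/6}\le1/p.$$

The other two terms also tend to zero uniformly in $n$. ∎

## Appendix B: An auxiliary lemma

**Lemma B.1.** *Let $r\ge1$ and let $J\ge1$ be an integer. There are $M\le(32r)^J$ and a smooth path $\boldsymbol\tau:[0,1]\to[0,1]^M$ with the following properties:*

- *$\tau_1(u)=u$, and all other coordinates stay in $(0,1/r)$;*
- *the power sums of orders $1,\dots,J$ are constant;*
- *$\int_0^1\sum_i|\tau_i'(u)|\,du\le M$.*

*Proof.* Let $T$ be the monic Chebyshev polynomial of degree $J$ for the interval $[0,1/r]$. It takes the values $\pm2(4r)^{-J}$ alternately at $J+1$ points of that interval. Its roots lie in $[0,1]$, so the absolute values of its coefficients sum to at most $2^J$.

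Put $q=\lceil J(8r)^J\rceil$ and expand $(1-z)^{-1/q}=\sum_{j\ge0}\gamma_jz^j$. Then $\gamma_0=1$ and $0<\gamma_j\le1/q$ for $j\ge1$. Writing $[\,\cdot\,]_+$ for the polynomial part, define

$$T_u(x)=\sum_{j=0}^J\gamma_ju^j\,[x^{-j}T(x)]_+.$$

This is monic of degree $J$ in $x$. For $x,u\in[0,1]$,

$$|T_u(x)-T(x)|\le J2^J/q\le(4r)^{-J}.$$

Thus $T_u$ retains the alternating signs of $T$. It has $J$ simple roots $x_1(u)<\dots<x_J(u)$ in $(0,1/r)$, which depend smoothly on $u$.

By construction, as $x\to\infty$,

$$x^{-J}T_u(x)=x^{-J}T(x)\,(1-u/x)^{-1/q}+O(x^{-J-1}).$$

Taking logarithms and comparing coefficients of $x^{-j}$ gives

$$u^j+q\sum_{l}x_l(u)^j=q\sum_lx_l(0)^j,\qquad1\le j\le J.$$

Let $\boldsymbol\tau(u)$ consist of $u$ and $q$ copies of each root. Its first $J$ power sums are constant, and its size is

$$M=1+qJ\le2J^2(8r)^J\le(32r)^J.$$

For fixed $x$, the map $u\mapsto T_u(x)$ is a polynomial of degree $J$ with leading coefficient $\gamma_J>0$. It therefore has at most $J$ zeros. By the change of variables formula with multiplicity,

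$$\sum_l\int_0^1|x_l'(u)|\,du=\int_0^{1/r}\#\{u\in[0,1]:T_u(x)=0\}\,dx\le J.$$

The length of the path is at most $1+qJ=M$. ∎

## References

[1] Banerjee, S. and Ghosal, S. (2015). Bayesian structure learning in graphical models. *Journal of Multivariate Analysis* **136** 147–162.

[2] Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probability Theory and Related Fields* **174** 1133–1185.

[3] Belloni, A., Rosenbaum, M. and Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. *Journal of the Royal Statistical Society, Series B* **79** 939–956.

[4] Bresler, G. and Harbuzova, A. (2025). Computational equivalence of spiked covariance and spiked Wigner models via Gram–Schmidt perturbation. arXiv:2503.02802.

[5] Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* **49** 503–532.

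[6] Butucea, C., Meister, A. and Rohde, A. (2024). Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise. arXiv:2410.05751.

[7] Byrd, M., Nghiem, L. H. and McGee, M. (2021). Bayesian regularization of Gaussian graphical models with measurement error. *Computational Statistics & Data Analysis* **156** 107085.

[8] Cai, T. T., Jeng, X. J. and Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *Journal of the Royal Statistical Society, Series B* **73** 629–662.

[9] Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association* **106** 594–607.

[10] Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *The Annals of Statistics* **44** 455–488.

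[11] Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* **89** 1314–1328.

[12] Guerra, F. and Toninelli, F. L. (2002). The thermodynamic limit in mean field spin glass models. *Communications in Mathematical Physics* **230** 71–79.

[13] Katiyar, A., Hoffmann, J. and Caramanis, C. (2019). Robust estimation of tree structured Gaussian graphical model. arXiv:1901.08770.

[14] Le Cam, L. (1964). Sufficiency and approximate sufficiency. *The Annals of Mathematical Statistics* **35** 1419–1455.

[15] Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *The Annals of Statistics* **40** 1637–1664.

[16] Neykov, M., Lu, J. and Liu, H. (2019). Combinatorial inference for graphical models. *The Annals of Statistics* **47** 795–827.

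[17] Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics* **43** 991–1026.

[18] Shi, W., Ghosal, S. and Martin, R. (2021). Bayesian estimation of sparse precision matrices in the presence of Gaussian measurement error. *Electronic Journal of Statistics* **15**.

[19] Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

[20] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
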